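# A short proof of strong convergence of the general viscosity explicit rule for an inverse strongly monotone and a maximal monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract** Cholamjiak, Suantai and Sunthrayuth proved that a general viscosity explicit rule converges strongly to a zero of $A+B$ in a real Hilbert space. Here $A$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone, and a zero is assumed to exist. The viscosity weights tend to zero and have divergent sum, and the step sizes stay in a compact subset of $(0,2\alpha)$. We give a short proof that examines one inequality on one set of indices. It needs no preliminary bound on the iterates, no auxiliary net, no lemma on real sequences and no division into cases. It also removes the asymptotic condition on the two averaging parameters. We correct the formula printed for the limit.

**Keywords** Monotone operator, forward–backward splitting, viscosity approximation, strong convergence.

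**MSC(2010)** 47H05, 47H09, 47J25.

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be $\alpha$-inverse strongly monotone, and let $B:H\multimap H$ be maximal monotone. We consider the problem of finding a point of
$$S:=(A+B)^{-1}0=\{p\in H: 0\in Ap+Bp\}, \tag{1.1}$$
which is assumed to be nonempty.

The basic method for this problem is forward–backward splitting [4, 10], which iterates the mapping
$$T_r:=(I+rB)^{-1}(I-rA),\qquad 0<r<2\alpha. \tag{1.2}$$
In general its iterates converge only weakly. López et al. [11] obtained strong convergence by adding a Halpern anchor. Moudafi's viscosity method [15] uses a contraction $h$ in place of an anchor. Marino and Xu [14] combined that method with a strongly positive bounded linear operator $G$, and Marino et al. [13] added an intermediate averaging step.

Cholamjiak, Suantai and Sunthrayuth [8] adapted the last scheme to (1.1). Their *general viscosity explicit rule* starts from $x_1\in H$ and sets
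$$\begin{cases}\bar x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}x_n,\\ x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nG)T_{r_n}\big(t_nx_n+(1-t_n)\bar x_{n+1}\big),\quad n\ge1.\end{cases} \tag{1.3}$$
They take $\alpha_n,\beta_n,t_n\in(0,1)$, $r_n\in(0,2\alpha)$ and $0<\gamma<\bar\gamma/\theta$, where $\bar\gamma$ and $\theta$ are the coefficients of $G$ and $h$. They also assume:

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C2) $\liminf_n(1-t_n)(1-\beta_n)>0$;

(C3) $0<\liminf_n r_n\le\limsup_n r_n<2\alpha$.

Their main result [8, Theorem 3.1] is that $\{x_n\}$ converges strongly. The limit is the solution of
$$z\in S,\qquad \langle Gz-\gamma h(z),\,p-z\rangle\ge0\quad\text{for all }p\in S, \tag{1.4}$$
that is, $z=P_S(z-Gz+\gamma h(z))$. The statement in [8] prints $z=P_S\gamma h(z)$, although the proof there identifies the limit by (1.4). The two descriptions agree when $G=I$. Example 5.1 shows that the printed one can fail otherwise.

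The proof in [8] first bounds the iterates and then treats two cases, using the sequence lemmas of Xu [18] and Maingé [12]. Both cases rely on the strong convergence of an implicit net from [14].

More economical arguments are known for iterations of this kind. Saejung and Yotkaew [16] collect the two cases in a single lemma on real sequences; a related scalar principle appears in Barros et al. [3, Lemma 3.1]. Cegielski and Zalas [6], Aoyama and Kohsaka [1], and Aoyama and Toyoda [2] prove general theorems for strongly quasinonexpansive or strongly nonexpansive sequences of mappings. These are the closest works we know. They shorten an application by placing the main difficulty in the quoted result. For example, the proof in [2], which is set in Banach spaces, has four stages: boundedness, convergence of the distances by Maingé's lemma, a second asymptotic argument with Xu's lemma, and a passage from anchors to contractions.

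Our aim is a direct proof in which these stages are not needed. We bound the decrease of $\|x_n-z\|^2$ from below in terms of the length of the path travelled during one iteration. We then look only at the indices where this decrease is at most $\varepsilon\alpha_n$. At those indices the same inequality gives boundedness, a vanishing residual and closeness to $z$. At every other index the distance to $z$ decreases.

## 2. Preliminaries and lemmas

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The following inequalities are required for all $x,y\in H$.

- $A$ is *$\alpha$-inverse strongly monotone*, with $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$.
- $h$ is a *contraction with coefficient* $\theta\in(0,1)$ if $\|h(x)-h(y)\|\le\theta\|x-y\|$.
- $G$ is *$\bar\gamma$-strongly monotone*, with $\bar\gamma>0$, if $\langle Gx-Gy,x-y\rangle\ge\bar\gamma\|x-y\|^2$.

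A strongly positive bounded linear operator with coefficient $\bar\gamma$, as in [8], is $\bar\gamma$-strongly monotone and $\|G\|$-Lipschitz.

The convergence proof uses Banach's contraction principle and three textbook facts (see [4]).

- Every bounded sequence in $H$ has a weakly convergent subsequence.
- For a nonempty closed convex set $C$, the metric projection $P_C$ is nonexpansive. Moreover, $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,p-z\rangle\le0$ for all $p\in C$.
- For $B$ maximal monotone and $r>0$, the resolvent $(I+rB)^{-1}$ is single-valued and defined on all of $H$.

Let $A$, $B$ and $S$ be as in Section 1, and define $T_r$ by (1.2) for every $r>0$. Then
$$p=T_rx\iff \frac{x-p}{r}-Ax\in Bp, \tag{2.1}$$
so $S$ is the fixed point set of every $T_r$. We need two known properties of $T_r$: averagedness (see [9]) and a form of the demiclosedness principle. One computation proves both.

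**Lemma 2.1.**

(i) *For $r>0$ and $x,y\in H$,*
$$\|T_rx-T_ry\|^2\le\|x-y\|^2-\Big(1-\frac r{2\alpha}\Big)\|(x-T_rx)-(y-T_ry)\|^2.$$

(ii) *If $\inf_n r_n>0$, $w_n\rightharpoonup p$ and $w_n-T_{r_n}w_n\to0$, then $p\in S$.*

**Proof.** For $r,s>0$, put $u=x-T_rx$ and $v=y-T_sy$. By (2.1) and the monotonicity of $B$,
$$\begin{aligned}\Big\langle\frac ur-\frac vs,\,T_rx-T_sy\Big\rangle&\ge\langle Ax-Ay,\,(x-y)-(u-v)\rangle\\&\ge\alpha\|Ax-Ay\|^2-\|Ax-Ay\|\,\|u-v\|\ \ge\ -\frac{\|u-v\|^2}{4\alpha}.\end{aligned} \tag{2.2}$$

For (i), take $s=r$, expand $\|x-y\|^2=\|(T_rx-T_ry)+(u-v)\|^2$, and bound the cross term by (2.2).

For (ii), take $x=w_n$, $r=r_n$, $y=p$ and $s=\alpha$. Then $u\to0$, $u/r_n\to0$ and $T_{r_n}w_n-T_\alpha p\rightharpoonup v$. In the limit, (2.2) reads $-\|v\|^2/\alpha\ge-\|v\|^2/(4\alpha)$. Hence $v=0$, that is, $p=T_\alpha p$. □

Next we recall the standard argument that the intended limit exists.

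**Lemma 2.2.** *Suppose that $S\neq\emptyset$ and that $F:H\to H$ is $\mu$-strongly monotone and $L$-Lipschitz. Then exactly one $z\in S$ satisfies $\langle Fz,p-z\rangle\ge0$ for all $p\in S$.*

**Proof.** We have $S=\bigcap_{x\in H}\{p:\|T_\alpha x-p\|\le\|x-p\|\}$. One inclusion follows from Lemma 2.1(i), and the other by taking $x=p$. Each set in the intersection is a closed half-space or $H$, so $S$ is closed and convex.

Put $\tau=\mu/L^2$. The required points are the fixed points of $P_S(I-\tau F)$. This mapping is a contraction, since $\|(x-y)-\tau(Fx-Fy)\|^2\le(1-\mu^2/L^2)\|x-y\|^2$. □

## 3. Main results

The following theorem contains [8, Theorem 3.1], with the limit given by (1.4). It does not assume (C2). As in Yamada's hybrid steepest descent method [19], $G$ may be nonlinear.

**Theorem 3.1.** *Let $H$ be a real Hilbert space, let $A:H\to H$ be $\alpha$-inverse strongly monotone, and let $B:H\multimap H$ be maximal monotone, with $S=(A+B)^{-1}0\ne\emptyset$. Let $G:H\to H$ be $\bar\gamma$-strongly monotone and $\ell$-Lipschitz, let $h:H\to H$ be a contraction with coefficient $\theta\in(0,1)$, and let $0<\gamma<\bar\gamma/\theta$. Suppose that $\{\alpha_n\}\subset(0,1)$ satisfies* (C1) *and that $\{r_n\}\subset(0,2\alpha)$ satisfies* (C3).

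*Then, for any $\{\beta_n\},\{t_n\}\subset[0,1]$ and any $x_1\in H$, the sequence generated by* (1.3) *converges strongly to the unique solution $z$ of* (1.4).

**Proof.** The mapping $F=G-\gamma h$ is $\mu$-strongly monotone and $L$-Lipschitz, where $\mu=\bar\gamma-\gamma\theta>0$ and $L=\ell+\gamma\theta$. Thus Lemma 2.2 provides $z$. By (C3), we have $\inf_n r_n>0$ and $\kappa:=1-\sup_n r_n/(2\alpha)\in(0,1)$.

Put $\lambda_n=(1-t_n)(1-\beta_n)\in[0,1]$. One iteration of (1.3) consists of three moves:
$$w_n=(1-\lambda_n)x_n+\lambda_nT_{r_n}x_n,\qquad y_n=T_{r_n}w_n,\qquad x_{n+1}=y_n-\alpha_ng_n,$$
where $g_n=Gy_n-\gamma h(x_n)$. Set
$$s_n=\|x_n-z\|^2,\qquad d_n=\|x_n-w_n\|+\|w_n-y_n\|+\|y_n-x_{n+1}\|.$$

**Step 1: the inequality.** The three moves satisfy
$$\begin{aligned}\|w_n-z\|^2&\le s_n-\kappa\lambda_n\|x_n-T_{r_n}x_n\|^2\le s_n-\kappa\|x_n-w_n\|^2,\\ \|y_n-z\|^2&\le\|w_n-z\|^2-\kappa\|w_n-y_n\|^2,\\ s_{n+1}&=\|y_n-z\|^2-\|y_n-x_{n+1}\|^2-2\alpha_n\langle g_n,x_{n+1}-z\rangle.\end{aligned}$$
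The first two lines use Lemma 2.1(i) with $y=z$. The first also uses the convexity of $\|\cdot\|^2$ and $\lambda_n^2\le\lambda_n$. The third comes from squaring $y_n-z=(x_{n+1}-z)+\alpha_ng_n$. Adding the three lines and using $a^2+b^2+c^2\ge(a+b+c)^2/3$, we get
$$2\alpha_n\langle g_n,x_{n+1}-z\rangle+\frac\kappa3d_n^2\le s_n-s_{n+1}. \tag{3.1}$$
Since $\|g_n-Fx_{n+1}\|\le Ld_n$ and $F$ is $\mu$-strongly monotone,
$$\langle g_n,x_{n+1}-z\rangle\ge\mu s_{n+1}+\langle Fz,x_{n+1}-z\rangle-Ld_n\sqrt{s_{n+1}}.$$
Insert this in (3.1), divide by $\alpha_n$, and use $2Ld_n\sqrt{s_{n+1}}\le\mu s_{n+1}+L^2d_n^2/\mu$. The result is
$$\mu s_{n+1}+2\langle Fz,x_{n+1}-z\rangle+\Big(\frac{\kappa}{3\alpha_n}-\frac{L^2}{\mu}\Big)d_n^2\le\frac{s_n-s_{n+1}}{\alpha_n}. \tag{3.2}$$

**Step 2: the indices.** Fix $\varepsilon>0$ and let
$$N=\{n: s_n-s_{n+1}\le\varepsilon\alpha_n\}.$$
This set is infinite, since otherwise $\sum_n\alpha_n=\infty$ would force $s_n\to-\infty$.

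For $n\in N$, the left side of (3.2) is at most $\varepsilon$. Its first two terms add up to $\mu\|x_{n+1}-z+Fz/\mu\|^2-\|Fz\|^2/\mu$, and the coefficient of $d_n^2$ tends to $+\infty$. Hence $\{x_{n+1}\}_{n\in N}$ is bounded and $d_n\to0$ along $N$.

Both $\|x_{n+1}-w_n\|$ and $\|w_n-T_{r_n}w_n\|$ are at most $d_n$. By Lemma 2.1(ii), every weak cluster point of $\{x_{n+1}\}_{n\in N}$ therefore lies in $S$. So (1.4) gives $\liminf_{n\in N}\langle Fz,x_{n+1}-z\rangle\ge0$, and (3.2) yields
$$\limsup_{n\in N}s_{n+1}\le\varepsilon/\mu.$$

For $n\notin N$ we have $s_{n+1}<s_n$. Thus $s_{n+1}\le s_{m(n)+1}$ for all $n\ge\min N$, where $m(n)$ is the largest element of $N$ not exceeding $n$. Since $m(n)\to\infty$, it follows that $\limsup_{n\to\infty}s_n\le\varepsilon/\mu$. As $\varepsilon$ was arbitrary, $x_n\to z$. □

The version with errors [8, Theorem 3.2] follows, as it does there, by comparison with the exact iteration.

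**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1, and write* (1.3) *as $x_{n+1}=\Phi_n(x_n)$. Let $u_1\in H$ and $u_{n+1}=\Phi_n(u_n)+e_n$, where $\sum_n\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$. Then $\{u_n\}$ converges strongly to the solution $z$ of* (1.4).

**Proof.** By Lemma 2.1(i), the mapping $T_{r_n}((1-\lambda_n)I+\lambda_nT_{r_n})$ is nonexpansive. For large $n$, the mapping $I-\alpha_nG$ is Lipschitz with constant
$$(1-2\bar\gamma\alpha_n+\ell^2\alpha_n^2)^{1/2}\le1-\bar\gamma\alpha_n+\ell^2\alpha_n^2/2.$$
Hence, for large $n$, $\Phi_n$ is $(1-c_n)$-Lipschitz, where $c_n=\mu\alpha_n/2\in(0,1)$.

Fix $\varepsilon>0$, and put $a_n=\|u_n-x_n\|$ and $b_n=\max\{\|e_n\|-\varepsilon c_n,0\}$. Either hypothesis on $\{e_n\}$ makes $\{b_n\}$ summable. For large $n$ we have $a_{n+1}-\varepsilon\le(1-c_n)(a_n-\varepsilon)+b_n$. So, for large $m$ and all $n\ge m$,
$$a_{n+1}-\varepsilon\le a_m\prod_{k=m}^n(1-c_k)+\sum_{k\ge m}b_k.$$
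The product tends to $0$ by (C1). Letting $n\to\infty$, then $m\to\infty$, then $\varepsilon\to0$ gives $a_n\to0$. Theorem 3.1 now shows that $u_n\to z$. □

We add three remarks on the method and its sources.

(1) Going back to the last index of a distinguished set is Maingé's device [12]. His set consists of the indices at which $s_n$ increases. It may be finite, which is why a second case usually arises. With the threshold $\varepsilon\alpha_n$, the set is always infinite. The fact that a decrease of order $\alpha_n$ cannot persist is familiar from methods with nonsummable step sizes; compare the finite-dimensional argument in [5]. Testing only subsequences with little decrease is also the idea of the lemma in [16].

(2) No preliminary bound on $\{x_n\}$ is needed, because the constants in (3.2) do not depend on the iterates. The exact identity for the third move retains the term $\|y_n-x_{n+1}\|^2$. This lets $d_n^2$ absorb the error made in replacing $g_n$ by $Fx_{n+1}$.

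(3) Condition (C2) serves in [8] to control the residual at $x_n$. We use the residual at $w_n$, which is at most $d_n$ for every value of $\lambda_n$.

## 4. Some applications

The two applications considered in [8] also hold without (C2). In this section, $G$, $h$, $\gamma$, $\{\alpha_n\}$, $\{\beta_n\}$ and $\{t_n\}$ are as in Theorem 3.1.

### 4.1. The split feasibility problem

Let $C\subset H$ and $Q\subset H_2$ be closed convex subsets of real Hilbert spaces, and let $M:H\to H_2$ be a nonzero bounded linear operator. The problem of Censor and Elfving [7] asks for a point of $C\cap M^{-1}(Q)$.

**Theorem 4.1.** *Suppose that $S=C\cap M^{-1}(Q)\neq\emptyset$ and that $\{r_n\}$ lies in a compact subset of $(0,2/\|M\|^2)$. Then the sequence* (1.3) *with $T_r=P_C(I-rM^*(I-P_Q)M)$ converges strongly to the solution of* (1.4).

**Proof.** Let $A=M^*(I-P_Q)M$, the gradient of the convex function $f(x)=\frac12\operatorname{dist}(Mx,Q)^2$. Since $I-P_Q$ is $1$-inverse strongly monotone, $A$ is $\|M\|^{-2}$-inverse strongly monotone. Let $B$ be the normal cone operator of $C$, which is maximal monotone with resolvent $P_C$. The zeros of $A+B$ are the minimizers of $f$ on $C$. These form the set $C\cap M^{-1}(Q)$, because that set is nonempty. Apply Theorem 3.1. □

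### 4.2. The LASSO problem

Let $M\in\mathbb R^{m\times k}$ be nonzero, and let $b\in\mathbb R^m$ and $\lambda>0$. The penalized form of the LASSO [17] is
$$\min_{x\in\mathbb R^k}\ \tfrac12\|Mx-b\|_2^2+\lambda\|x\|_1. \tag{4.1}$$

**Theorem 4.2.** *Suppose that $\{r_n\}$ lies in a compact subset of $(0,2/\|M\|^2)$. Then the sequence* (1.3) *with $T_rx=\operatorname{prox}_{r\lambda\|\cdot\|_1}(x-rM^*(Mx-b))$ converges to a solution of* (4.1).

**Proof.** The operator $Ax=M^*(Mx-b)$ is $\|M\|^{-2}$-inverse strongly monotone. The operator $B=\partial(\lambda\|\cdot\|_1)$ is maximal monotone, with resolvent $\operatorname{prox}_{r\lambda\|\cdot\|_1}$. The zeros of $A+B$ are the solutions of (4.1), which exist because the objective is continuous and coercive. Apply Theorem 3.1. □

## 5. Numerical example

The following example can be solved exactly. It shows why the limit must be described by (1.4).

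**Example 5.1.** Take $H=\mathbb R$ and $A=B=0$, so that $S=\mathbb R$ and $T_r=I$. Let $Gx=2x$, $h\equiv1$ and $\gamma=1$, with $\bar\gamma=2$, $\theta=\frac12$ and $\alpha=1$. Choose $r_n=1$, $\beta_n=t_n=\frac12$ and $\alpha_n=\frac1{2(n+1)}$. All hypotheses of [8, Theorem 3.1] hold, and (1.3) becomes $x_{n+1}=\alpha_n+(1-2\alpha_n)x_n$. Therefore
$$x_n=\frac12+\frac1n\Big(x_1-\frac12\Big)\to\frac12.$$
The limit solves $Gz=\gamma h(z)$, in agreement with (1.4). The equation $z=P_S\gamma h(z)$ would give $z=1$.

## 6. Conclusions

The main theorem of [8], with its limit described by (1.4), follows from inequality (3.2) at the indices where the squared distance to the limit decreases by at most $\varepsilon\alpha_n$. The properties of the forward–backward mapping that are needed come from the single computation (2.2). The proof uses (C1) and (C3), but not (C2), and it requires of $G$ only that it be Lipschitz and $\bar\gamma$-strongly monotone with $\bar\gamma>\gamma\theta$.
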